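\documentclass[11pt,onecolumn]{article}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Sequence convergence of Lasso $\ell_1$ reweighting for almost every sensing matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fosson proved that the distance between consecutive iterates of Lasso $\ell_1$ reweighting tends to zero. The available general proofs that the iterates have a limit require a Kurdyka--\L{}ojasiewicz inequality. In this paper, we prove convergence without such an inequality, for any strictly concave penalty that is smooth on a dense open set. For almost every sensing matrix, the iterates converge for all measurements, all regularization parameters and all starting points, even if the Lasso steps have several solutions. We also show that exceptional matrices exist: for a $C^\infty$ penalty and an invertible matrix, the iterates can accumulate on a whole arc of parabola. Within a Denjoy--Carleman class of penalties, such examples exist exactly when the class is not quasianalytic.
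\end{abstract}

\section{Introduction}
Iterative $\ell_1$ reweighting (IRL1) is a standard way to improve on $\ell_1$ minimization in compressed sensing (CS). For its Lasso version, Fosson \cite{fos18} proved \emph{numerical convergence}, meaning that the steps tend to zero, and pointed out that this falls short of convergence of the sequence. We show that the sequence does converge for random sensing matrices, uniformly in the signal, and that it may diverge for special ones.

We first recall the method (Section \ref{sub:RE}) and what is known about it (Section \ref{sub:REV}). Our results are then described in Section \ref{sub:CO}.

\subsection{Compressed sensing and $\ell_1$ reweighting}\label{sub:RE}
In CS, a sparse vector of $\R^n$ is estimated from measurements $y\in\R^m$ taken with a matrix $A\in\R^{m,n}$, usually drawn at random. The Lasso estimate minimizes $\frac12\|y-Ax\|_2^2+\lambda\|x\|_1$. Its bias on large components is reduced if $|x_i|$ is replaced by $g(|x_i|)$, with $g$ concave. IRL1 \cite{can08,zou08} handles the resulting non-convex problem through a sequence of weighted $\ell_1$ problems, whose weights are the slopes of $g$ at the current estimate.

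\subsection{Previous work on the convergence problem}\label{sub:REV}
The closest result is \cite[Theorem 2]{fos18}, which builds on the biconvex theory of \cite{gor07}. For $g$ strictly concave, increasing and differentiable, it gives numerical convergence and partial optimality of the accumulation points. It relies on bounded iterates and on uniqueness of the Lasso solution.

Sequence convergence has been obtained from the Kurdyka--\L{}ojasiewicz (KL) inequality \cite{att13,bol14}. This has been done for reweighted algorithms \cite{och15}, their extrapolated versions \cite{yu19}, majorization-minimization \cite{bol16}, and the difference-of-convex algorithm \cite{let18}. More recent works study saddle avoidance for damped IRL1 \cite{bai24} and local rates for accelerated IRL1 \cite{li24}. The KL inequality holds for semialgebraic or analytic penalties, but it does not follow from smoothness.

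Without it, bounded gradient trajectories of a $C^\infty$ function can diverge \cite{pal82,abs05}. These examples do not settle the question for IRL1, where the cost is a convex quadratic plus a separable term, and the only free function has one variable.

\subsection{Contribution}\label{sub:CO}
Our main result, Theorem \ref{theo:main}, replaces numerical convergence by sequence convergence. It assumes no KL inequality, no boundedness and no uniqueness. The matrix has to avoid a null set, as do the continuously distributed matrices invoked in \cite{fos18}. No value of $y$ or $\lambda$ is excluded. This matters in CS, where the noise-free measurements of sparse signals form a null set. The only additional requirement on $g$ is smoothness on a dense open set.

Section \ref{sec:problem} contains the statement and the proof. In Section \ref{sec:example}, we show that the exceptional set of matrices cannot be removed, and we determine for which Denjoy--Carleman classes of penalties it is always empty.

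\section{Problem statement and convergence analysis}\label{sec:problem}
Let $0<\beta\le\infty$, $D=[0,\beta]\cap\R$, and $X=\{x\in\R^n:|x_i|\in D \text{ for all } i\}$. Thus $X$ is $\R^n$ or a box, as in the examples of \cite{fos18}. Throughout, $g:D\to\R$ is strictly concave, increasing and differentiable, with finite one-sided derivatives at the endpoints. Then $g'$ is continuous, strictly decreasing, and positive except possibly at $\beta$. We apply $g'$ and $|\cdot|$ to vectors componentwise. We write $A_i$ for the $i$th column of $A$, $A_U$ for the submatrix with columns in $U$, and $r(x)=y-Ax$.

For $\lambda>0$ and $h(w)=\sup_{u\in D}[g(u)-wu]$, let
\[
\Phi(x)=\tfrac12\|r(x)\|_2^2+\lambda\sum_{i=1}^n g(|x_i|),\qquad
\fun(x,w)=\tfrac12\|r(x)\|_2^2+\lambda\sum_{i=1}^n[w_i|x_i|+h(w_i)].
\]
Here $\fun$, defined on $X\times g'(D)^n$, is the biconvex functional of \cite{fos18}. Its minimum in $w$ equals $\Phi(x)$ and is attained at $w=g'(|x|)$.

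\begin{algorithm}[ht]
\caption{Lasso IRL1}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x(0)\in X$
\FOR{$t=0,1,2,\dots$}
\STATE $w(t)=g'(|x(t)|)$
\STATE Choose any minimizer $x(t+1)$ of $\frac12\|y-Ax\|_2^2+\lambda\sum_i w_i(t)|x_i|$ over $X$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence generated by Algorithm \ref{alg}. A pair $(x,w)$ is a \emph{partial optimum} if $w=g'(|x|)$ and $x$ minimizes $\fun(\cdot,w)$ over $X$. A point $x\in X$ minimizes $\fun(\cdot,w)$ if and only if
\begin{equation}\label{eq:kkt}
A_i^Tr(x)\in\lambda w_i\,\partial|\cdot|(x_i)+N(x_i)\quad\text{for all } i,
\end{equation}
where $N$ is the normal cone of $[-\beta,\beta]$. For $0<|x_i|<\beta$, this reads $A_i^Tr(x)=\lambda\,\mathrm{sign}(x_i)w_i$. The uniqueness hypothesis of \cite{fos18} is used there in the following form.
\begin{itemize}
\item[(U)] For every accumulation point $x^\star$ of the run, $\fun(\cdot,g'(|x^\star|))$ has a unique minimizer over $X$.
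\end{itemize}

\begin{theorem}\label{theo:main}
Assume that $g$ is of class $C^\kappa$ on a dense open subset of $D$, where $\kappa=(m+3)(n+2)$.
\begin{itemize}
\item[(i)] Let $m\ge2$. For Lebesgue almost every $A\in\R^{m,n}$, the following holds: for all $y\in\R^m$ and all $\lambda>0$, every run $(x(t),w(t))$ converges to a partial optimum of $\fun$.
\item[(ii)] Let $\bar A\in\R^{m,n}$ and $\lambda>0$ be arbitrary. For almost every $\theta\in\R^n$, the following holds with $A=\bar A\,\mathrm{diag}(\theta)$: for all $y\in\R^m$, every run that satisfies (U) converges to a partial optimum of $\fun$.
\end{itemize}
\end{theorem}

We comment on the scope of the theorem before proving it.

a) The hypothesis covers all piecewise $C^\infty$ penalties, including the logarithmic, $\ell_q$ and minimax concave penalties of \cite{fos18}. These three are analytic, hence also within reach of KL arguments.

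b) In general, the KL inequality fails in our setting, whatever $A\ne0$ is. Take a smooth $g$ equal to $2u-\frac12u^2+\chi(u-1)$ near $u=1$, with $\chi(s)=\exp(-1/s^2)\sin(1/s)$. Let $A_1$ be a column of largest norm, $\lambda=\|A_1\|_2^2$ and $y=2A_1$. Near $u=1$, $\Phi(u,0,\dots,0)$ equals $\lambda\chi(u-1)$ plus a constant, and its critical points satisfy \eqref{eq:kkt} with $w=g'(|x|)$. Hence $(1,0,\dots,0)$ is a limit of stationary points of larger cost, which the KL inequality forbids.

c) Part (ii) applies to structured matrices, such as binary ones, after an arbitrarily small random rescaling of the columns.

The proof has three parts. A divergent run must travel along a continuum of partial optima of equal cost. This continuum cannot be a segment. For almost every $A$, however, some piece of it has to be one.

\subsection{Numerical convergence and traces}
We first recover \cite[Theorem 2]{fos18} under weaker hypotheses. No additional smoothness of $g$ is used in this subsection.

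\begin{proposition}\label{prop}
Every run is bounded. The function $\Phi$ is constant on the set $\Omega$ of accumulation points of $x(t)$, and $(x,g'(|x|))$ is a partial optimum for every $x\in\Omega$. Moreover, $\|x(t+1)-x(t)\|_2\to0$ under any one of these conditions: $g'>0$ on $D$; $\ker A\cap\{0,\pm1\}^n=\{0\}$; (U).
\end{proposition}
\begin{proof}
Boundedness needs a proof only if $\beta=\infty$. The weights are then positive, so each Lasso step has a compact convex solution set, on which $\|Ax\|_2\le2\|y\|_2$ by comparison with $x=0$. If an extreme point of this set has support $S$, then $A_S$ is injective. Indeed, the cost is locally affine, hence constant, along any kernel vector supported in $S$. As there are finitely many $S$, the extreme points, and so all solutions, are bounded independently of the weights.

Optimality of $x(t+1)$ gives $\fun(x(t),w(t))\ge\fun(x(t+1),w(t))+\frac12\|A(x(t+1)-x(t))\|_2^2$, that is,
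\begin{equation}\label{eq:descent}
\Phi(x(t))-\Phi(x(t+1))\ge\tfrac12\|A(x(t+1)-x(t))\|_2^2+\lambda\sum_i\int_{|x_i(t)|}^{|x_i(t+1)|}\!\![w_i(t)-g'(u)]\,du .
\end{equation}
Each integral is positive unless its endpoints coincide. So $\Phi(x(t))$ decreases to a limit, which is the value of $\Phi$ on $\Omega$.

Let $(x,x')$ be any accumulation point of $(x(t),x(t+1))$, and let $w=g'(|x|)$. By \eqref{eq:descent}, $Ax=Ax'$ and $|x|=|x'|$. By continuity $x'$ minimizes $\fun(\cdot,w)$, hence so does $x$. If $x_i\ne x_i'$ and $w_i>0$, the midpoint of $x$ and $x'$ would have a smaller cost. Therefore $x\neq x'$ requires $g'(\beta)=0$ and $(x-x')/(2\beta)\in\ker A\cap\{0,\pm1\}^n$. Each of the three conditions thus forces $x=x'$.
\end{proof}

Consider now a run whose steps tend to zero. We call \emph{trace} a compact set with more than one point that is a Hausdorff limit of stretches $P_j=\{x(t):t_j\le t\le t_j'\}$, with $t_j\to\infty$. A trace lies in $\Omega$, and it is connected because the steps vanish. By compactness in the Hausdorff metric, a divergent run has a trace.

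Traces can be \emph{localized}: if $\Gamma$ is a trace and $x^\star\in\Gamma$, every closed ball centered at $x^\star$ contains a trace $\Gamma'\subseteq\Gamma$. To see this, assume that the radius is less than $\frac12\mathrm{diam}\,\Gamma$, so that eventually $P_j$ is not contained in the ball. Choose iterates in $P_j$ that tend to $x^\star$, and around them take the maximal sub-stretches contained in the ball. These come within one step of the boundary, so a subsequence converges to the required trace.

\begin{lemma}\label{lem:segment}
No trace is a line segment.
\end{lemma}
\begin{proof}
Suppose that a trace $\Gamma$ is a segment with direction $v$, and let $Q=A^TA$. Choose $x^\star$ in its relative interior such that $0<|x_i^\star|<\beta$ whenever $v_i\ne0$. We claim that, if $x(t-1)$, $x(t)$, $x(t+1)$ are close enough to $x^\star$, then
\begin{equation}\label{eq:cons}
v_i\,[Q(x(t+1)-x^\star)]_i=(Qv)_i\,(x_i(t)-x_i^\star)\quad\text{for all } i.
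\end{equation}

Let $v_i\ne0$ and $\sigma_i=\mathrm{sign}(x_i^\star)$. Condition \eqref{eq:kkt} along $\Gamma$ shows that, for $u$ near $x_i^\star$,
\[
\lambda\sigma_i[g'(|u|)-g'(|x_i^\star|)]=-\frac{(Qv)_i}{v_i}(u-x_i^\star).
\]
At $u=x_i(t)$, the left side equals $-[Q(x(t+1)-x^\star)]_i$, again by \eqref{eq:kkt}. This gives \eqref{eq:cons}. Since $g'$ is injective, we also get $(Qv)_i\ne0$, and so $Av\ne0$.

Let $v_i=0$. We may assume $(Qv)_i\ne0$. Along $\Gamma$, the function $A_i^Tr$ is then affine and non-constant, while the right side of \eqref{eq:kkt} is a fixed interval. So $A_i^Tr(x^\star)$ is interior to this interval. This means that $x_i^\star\in\{0,\pm\beta\}$ and $|A_i^Tr(x^\star)|\ne\lambda g'(|x_i^\star|)$. By continuity, $|A_i^Tr(x(t))|\ne\lambda w_i(t-1)$. Hence $x_i(t)\in\{0,\pm\beta\}$, which forces $x_i(t)=x_i^\star$ and proves the claim.

Summing \eqref{eq:cons} over $i$ yields $v^TQx(t+1)=v^TQx(t)$. Thus $v^TQx$ is constant on any trace $\Gamma'\subseteq\Gamma$ localized close enough to $x^\star$. Since $v^TQv>0$, $\Gamma'$ is a single point, a contradiction.
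\end{proof}

\subsection{Stationary points of equal cost}
Let $D_0\subseteq(0,\beta)$ be a dense open set on which $g$ is $C^\kappa$, and let $O=\{u\in\R:|u|\in D_0\}$. Given $U\subseteq\{1,\dots,n\}$, $\tilde y\in\R^m$, $\lambda>0$ and $E\in\R$, define for $z\in O^U$
\[
r=\tilde y-A_Uz,\qquad G=\sum_{i\in U}g(|z_i|),\qquad H=\tfrac12\|r\|_2^2+\lambda G-E,
\]
and let $Z=\{z\in O^U:H=0,\ \nabla_zH=0\}$. The next lemma is a variant of the classical parametric transversality argument, applied to several points at once. It uses Morse's theorem \cite{mor39}: the critical values of a real $C^\kappa$ function on an open subset of $\R^d$, $d\le\kappa$, form a null set.

\begin{lemma}\label{lem:sard}
Let $A$ depend linearly on a vector of parameters $\theta$. For almost every $\theta$, the following holds for all $U,\tilde y,\lambda,E$. On $Z$, each function $\partial H/\partial\theta_l$ coincides with a linear combination of $1,r_1,\dots,r_m,G$. If $\lambda$ is fixed in advance, $G$ can be omitted from this list.
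\end{lemma}
\begin{proof}
Suppose that the conclusion fails at $\theta$, for some $U$ and $l$. The listed functions and $\partial H/\partial\theta_l$ span a space of functions on $Z$ of dimension at most $m+3$, whose dual is spanned by point evaluations. So there are $z^1,\dots,z^{m+3}\in Z$ and $\mu\in\R^{m+3}$ such that the functional $f\mapsto\sum_a\mu_af(z^a)$ vanishes on $1,r_1,\dots,r_m,G$, but not on $\partial H/\partial\theta_l$.

Now regard $\eta=(\tilde y,\lambda,E,z^1,\dots,z^{m+3},\mu)$ as a free variable, with $z^a\in O^U$. It ranges over an open set of dimension at most $m+2+(m+3)(n+1)<\kappa$. Consider the $C^\kappa$ function
\[
L(\theta,\eta)=\sum_a\mu_aH(z^a).
\]
Its derivatives with respect to $\tilde y$, $\lambda$, $E$, $z^a$, $\mu_a$ are, respectively,
\[
\sum_a\mu_ar(z^a),\quad\sum_a\mu_aG(z^a),\quad-\sum_a\mu_a,\quad\mu_a\nabla_zH(z^a),\quad H(z^a).
\]
They all vanish at the point just constructed. Hence $\theta$ lies in the projection of
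\[
\Sigma=\{(\theta,\eta):L=0,\ \nabla_\eta L=0,\ \partial L/\partial\theta_l\ne0\}.
\]

The set $\Sigma$ is a countable union of compact pieces, near each of which $\{L=0\}$ is a $C^\kappa$ graph $\theta_l=\psi(\theta',\eta)$. Here $\theta'$ collects the other components of $\theta$. On $\Sigma$ we have $\nabla_\eta\psi=0$, so $\theta_l$ is a critical value of $\psi(\theta',\cdot)$. By the theorems of Morse and Fubini, each piece has a null projection. There are finitely many pairs $(U,l)$, so the first assertion follows. For the second, remove $\lambda$ from $\eta$ and $G$ from the list.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}
In case (i), we discard the null set of matrices that annihilate a non-zero vector of $\{0,\pm1\}^n$. In both cases, the steps then tend to zero by Proposition \ref{prop}. It suffices to show that there is no trace. Suppose that there is one.

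\emph{Step 1: reduction to the smooth region.} Call a trace \emph{regular} if each coordinate is either constant on it or takes all its values in $O$. The range of a non-constant coordinate is an interval, so it meets $O$, and we can localize at such a point. After at most $n$ localizations, we obtain a regular trace. Its sub-traces are regular too.

For a regular trace $\Gamma$, let $U\ne\emptyset$ be the set of non-constant coordinates. For $i\in U$, the sign $\sigma_i$ of $x_i$ is constant, and
\begin{equation}\label{eq:moving}
A_i^Tr=\lambda\sigma_ig'(|x_i|)\ne0\quad\text{on }\Gamma.
\end{equation}
In particular, $r$ is not constant on $\Gamma$. Put
\[
\tilde y=y-\sum_{i\notin U}A_ix_i,\qquad E=\Phi(x)-\lambda\sum_{i\notin U}g(|x_i|).
\]
These do not depend on $x\in\Gamma$, and $x_U\in Z$ for all $x\in\Gamma$. From now on, we discard the null set of Lemma \ref{lem:sard}.

\emph{Step 2: proof of (ii).} We may assume that all $\theta_i\neq0$, and then $\theta_i\,\partial H/\partial\theta_i=-z_iA_i^Tr$. By Lemma \ref{lem:sard} with fixed $\lambda$, the points $z=x_U$, $x\in\Gamma$, solve a system
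\[
z_i\,(A_U^TA_Uz)_i=\ell_i(z),\qquad i\in U,
\]
with $\ell_i$ affine. By (U), $A_U$ is injective, since a kernel vector would produce further Lasso solutions. If a complex vector $z$ annihilates all the left sides, then $\bar z^TA_U^TA_Uz=0$, so $z=0$. The system therefore has no solution at infinity. A complex projective variety that misses a hyperplane is finite. Hence $\Gamma$ is finite, which is impossible for a trace.

\emph{Step 3: in case (i), the residual moves on a line.} We apply Lemma \ref{lem:sard} with $\theta=A$, for which $\partial H/\partial A_{ji}=-r_jz_i$. Let $V$ be the span of $1,r_1,\dots,r_m$, as functions on $\Gamma$, and let $W=V+\R G$. We obtain
\begin{equation}\label{eq:prod}
r_jx_i\in W\qquad\text{for all } j \text{ and all } i\in U.
\end{equation}
Since $r=\tilde y-A_Ux_U$, the product of any two elements of $V$ lies in $W$.

Choose the regular trace $\Gamma$ so that the affine dimension $d\ge1$ of $r(\Gamma)$ is minimal. Take $x^0,\dots,x^d\in\Gamma$ with affinely independent residuals, and the basis $f_0,\dots,f_d$ of $V$ with $f_a(x^b)=\delta_{ab}$. The elements of $W$ that vanish at all the $x^b$ form a space of dimension $\dim W-(d+1)\le1$. If $d\ge2$, both $f_0f_1$ and $f_0f_2$ belong to this space. So $f_0f=0$ on $\Gamma$, for some non-trivial combination $f$ of $f_1$ and $f_2$. Then $f$ vanishes on $\Gamma$ near $x^0$, and localizing at $x^0$ lowers $d$, a contradiction.

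Thus $d=1$. Write $r=r^0+\tau u$ on $\Gamma$, where $\|u\|_2=1$, $r^0\perp u$, and $\tau$ ranges over a non-degenerate interval. As $\lambda G=E-\frac12\|r\|_2^2$, every element of $W$ is a polynomial in $\tau$ of degree at most two.

\emph{Step 4: the trace is a segment.} If $r^0\ne0$, both $1$ and $\tau$ are linear combinations of the $r_j$. By \eqref{eq:prod}, both $x_i$ and $\tau x_i$ are polynomials of degree at most two. So $x$ is affine in $\tau$.

Let $r^0=0$, and put $\alpha_i=A_i^Tu$. For $i\in U$, \eqref{eq:moving} gives $g'(|x_i|)=\sigma_i\alpha_i\tau/\lambda\ne0$, while \eqref{eq:prod} gives $\tau x_i\in W$. Hence
\[
(g')^{-1}(w)=c_i/w+c_i'+c_i''w
\]
on a non-degenerate interval. Only countably many triples $(c_i,c_i',c_i'')$ have this property for a given $g$, since each is determined by a subinterval with rational endpoints. We get
\[
x_i=\frac{\lambda c_i}{\alpha_i\tau}+\sigma_ic_i'+\frac{c_i''\alpha_i}{\lambda}\,\tau,\qquad i\in U.
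\]
Comparing the powers of $\tau$ in $\tau u+A_Ux_U=\tilde y$, we find
\begin{equation}\label{eq:exc}
\sum_{i\in U}\frac{c_i}{\alpha_i}A_i=0,\qquad\sum_{i\in U}c_i''\alpha_iA_i=-\lambda u.
\end{equation}

We claim that, for fixed $U$, $c\ne0$ and $c''$, these equations can be satisfied only for a null set of matrices. Taking scalar products with $u$ shows that the non-zero vector $(c_i/\alpha_i)_i$ is orthogonal to $\alpha$, while $(c_i''\alpha_i)_i$ is not. The two vectors are therefore independent. So, given $u$ and $\alpha$, \eqref{eq:exc} confines the components of the $A_i$ orthogonal to $u$ to a space of dimension $(m-1)(|U|-2)$. The admissible $A_U$ thus form a semialgebraic set of dimension at most
\[
(m-1)+|U|+(m-1)(|U|-2)=m|U|-(m-1)<m|U|,
\]
which proves the claim. We discard the countable union of these null sets, which does not depend on $y$, $\lambda$ or the run. Then $c=0$, and again $x$ is affine in $\tau$.

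In both cases $\Gamma$ is a segment, contradicting Lemma \ref{lem:segment}. \qed

\section{A divergent example and the regularity threshold}\label{sec:example}
We now ask which regularity of $g$ gives convergence for \emph{every} matrix. Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. The Denjoy--Carleman class $C^M$ consists of the smooth functions whose derivatives of order $j$ are locally bounded by $CR^jj!M_j$, with $C$ and $R$ independent of $j$. It contains the analytic functions, and it is closed under products, primitives, composition and inversion of diffeomorphisms \cite{kom79,thi08}.

The class is \emph{quasianalytic} if its functions on an interval are determined by their Taylor series at one point. This is equivalent to $\sum_jM_j/((j+1)M_{j+1})=\infty$. Otherwise the class contains cutoff functions \cite{thi08}, as happens for the Gevrey classes $M_j=(j!)^\varepsilon$, $\varepsilon>0$.

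\begin{theorem}\label{theo:threshold}
Let $X=\R^n$, and consider penalties $g$ as in Section \ref{sec:problem} that extend to $C^M$ functions on a neighborhood of $[0,\infty)$.
\begin{itemize}
\item[(i)] If $C^M$ is quasianalytic, every run converges, for all such $g$ and all $A,y,\lambda$.
\item[(ii)] If it is not, there exist such a $g$, with $g''<0$ and $g(u)\to\infty$, an invertible $A\in\R^{7,7}$, and $y\in\R^7$ with the following property. For $\lambda=1$, the accumulation points of the run started at $x(0)=0$ form a non-degenerate arc of parabola.
\end{itemize}
\end{theorem}

In (ii), all the hypotheses of \cite[Theorem 2]{fos18} hold, so they do not imply sequence convergence. Padding with zero rows and columns gives examples for all $m,n\ge7$. Part (i) is the standard KL argument, included to show that (ii) is optimal.

\begin{proof}[Proof of (i)]
Restrictions of $C^M$ functions to compact boxes are definable in an o-minimal structure \cite{rol03}, so $\Phi$ has the KL property \cite{bol07}. Let $\Phi^\star=\lim\Phi(x(t))$ and $\delta_t=\|w(t+1)-w(t)\|_2$. Let $K$ be a Lipschitz constant of $g'$ on an interval containing all the $|x_i(t)|$. From \eqref{eq:descent} and \eqref{eq:kkt},
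\[
\Phi(x(t))-\Phi(x(t+1))\ge\frac{\lambda}{2K}\delta_t^2,\qquad\mathrm{dist}(0,\partial\Phi(x(t)))\le\lambda\delta_{t-1}.
\]
If $\Phi^\star$ is reached, then $\delta_t=0$ eventually. Otherwise, \cite[Lemma 6]{bol14} provides a concave increasing $\varphi\ge0$ such that $\varphi'(\Phi(x(t))-\Phi^\star)\,\mathrm{dist}(0,\partial\Phi(x(t)))\ge1$ for large $t$. With $\varphi_t=\varphi(\Phi(x(t))-\Phi^\star)$, we get $\delta_t^2\le2K\delta_{t-1}(\varphi_t-\varphi_{t+1})$, hence $2\delta_t\le\delta_{t-1}+2K(\varphi_t-\varphi_{t+1})$. So $\sum_t\delta_t<\infty$, and $w(t)$ converges. As $g'$ is injective, $\Omega$ is finite. Since the steps vanish, it is a single point.
\end{proof}

\subsection{Proof of Theorem \ref{theo:threshold}(ii)}
We prescribe the iterates and then fit the function to them, a usual device in worst-case examples (see, \emph{e.g.}, \cite{gra26}). The difficulty is that an oscillating coordinate revisits the same values, where $g'$ can be chosen only once. We therefore use four oscillating coordinates with fixed, explicit nonlinearities. They are steered by the small differences between three monotone coordinates.

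\emph{Step 1: flat functions.} Let $\I$ be the ideal of $C^M$ germs at $\zeta=0$ that vanish for $\zeta\le0$. The formulas below are meant for small $\zeta>0$.

The set $\I$ is stable under multiplication by $\cos\log\zeta$ and $\sin\log\zeta$. Indeed, the $l$th derivative of $\zeta^{\mathrm i}$, where $\mathrm i^2=-1$, has modulus at most $l!\,\zeta^{-l}$. For $f\in\I$, Taylor's formula gives $|f^{(j-l)}(\zeta)|\le\frac{\zeta^l}{l!}\sup_{[0,\zeta]}|f^{(j)}|$. By Leibniz's rule, $|(f\zeta^{\mathrm i})^{(j)}|\le2^j\sup_{[0,\zeta]}|f^{(j)}|$, which gives both flatness at $0$ and the $C^M$ bounds.

Take $\chi\in C^M$ whose support has least element $0$, and set
\[
e(\zeta)=\int_0^\zeta\chi^2>0,\qquad T(\zeta)=\zeta\exp(-e(\zeta)^3),\qquad s(\zeta)=2+\zeta+\cos\log\zeta.
\]
Then $e,e'\in\I$. Write $f^+=f\circ T$. Since $T$ is a $C^M$ diffeomorphism near $0$, equal to the identity for $\zeta\le0$, the map $f\mapsto f^+$ is a bijection of $\I$. Moreover,
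\begin{align*}
\zeta^+-\zeta&=\zeta\,(\exp(-e^3)-1),\\
s^+-s&=\zeta^+-\zeta+(\cos e^3-1)\cos\log\zeta+\sin e^3\,\sin\log\zeta,\\
e^+-e&=(\zeta^+-\zeta)\int_0^1e'(\zeta+\tau(\zeta^+-\zeta))\,d\tau .
\end{align*}
The last integral is a $C^M$ function of $(\zeta,\zeta^+)$. Hence all three differences belong to $e^2\I$.

\emph{Step 2: an invariant curve.} Put $v=s^2+e^2$ and $\rho=s^++5(v^+-v)$. By Step 1, $v^+-v$ and $\rho-s$ belong to $e^2\I$. Define $a,b>0$ by
\begin{equation}\label{eq:ab}
a^2=5(s^+-s)+v^+-s^2,\qquad b^2=v-\rho^2.
\end{equation}
Both right sides have the form $e^2(1+f)$ with $f\in\I$. So $a$ and $b$ have the form $e\sqrt{1+f}$, and they belong to $\I$. Next, define $p,q\in\I$ by
\begin{equation}\label{eq:pq}
p^+=2sa-5(a^+-a),\qquad q^+=b-10\,((\rho b)^+-\rho b),
\end{equation}
and consider the curve
\[
\xi(\zeta)=\big(s+a,\ s-a,\ (\rho+b)^2,\ (\rho-b)^2,\ \zeta+p,\ \zeta+q,\ \zeta\big).
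\]
Let $B$ be the symmetric $7\times7$ matrix given by
\begin{gather*}
(Bz)_{1,2}=\tfrac12(z_3+z_4)\pm(z_5-z_7),\qquad(Bz)_{3,4}=\tfrac12(z_1+z_2)\pm(z_6-z_7),\\
(Bz)_5=z_1-z_2,\qquad(Bz)_6=z_3-z_4,\qquad(Bz)_7=-(Bz)_5-(Bz)_6.
\end{gather*}
Its absolute row sums are at most $4$, so $Q=5I+B$ is positive definite. We claim that
\begin{equation}\label{eq:inv}
5(\xi_i^+-\xi_i)+(B\xi^+)_i=f_i(\xi_i),\qquad i=1,\dots,7,
\end{equation}
with $f_1(u)=f_2(u)=u^2$, $f_3(u)=f_4(u)=\sqrt u$, and suitable $f_5,f_6,f_7\in\I$. Since $\xi_{3,4}=v\pm2\rho b$, the first four equations read
\begin{align*}
5(s^+-s)+v^+\pm[5(a^+-a)+p^+]&=s^2+a^2\pm2sa,\\
5(v^+-v)+s^+\pm[10((\rho b)^+-\rho b)+q^+]&=\rho\pm b.
\end{align*}
They hold by \eqref{eq:ab}, \eqref{eq:pq} and the definition of $\rho$. For $i\ge5$, the left side of \eqref{eq:inv} belongs to $\I$, and $\xi_i$ is a $C^M$ diffeomorphism near $0$, equal to the identity for $\zeta\le0$. We define $f_i$ as the left side composed with $\xi_i^{-1}$. With $\phi_i(u)=5u+f_i(u)$, we have thus obtained
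\begin{equation}\label{eq:dyn}
(Q\xi^+)_i=\phi_i(\xi_i),\qquad i=1,\dots,7.
\end{equation}

\emph{Step 3: the orbit.} Let $\zeta_0=\exp(-2\pi l)$, with $l$ a large integer, and $\zeta_{t+1}=T(\zeta_t)$. Since $T(\zeta)<\zeta$, we have $\zeta_t\downarrow0$, and $\log\zeta_t-\log\zeta_{t+1}=e(\zeta_t)^3\to0$. The accumulation points of $\xi(\zeta_t)$ are therefore
\begin{equation}\label{eq:arc}
(\tau,\tau,\tau^2,\tau^2,0,0,0),\qquad\tau\in[1,3].
\end{equation}

Each of $\xi_1,\xi_2,\sqrt{\xi_3},\sqrt{\xi_4}$ has the form $2+\cos\log\zeta+(\zeta+f)$, and each of $\xi_5,\xi_6,\xi_7$ has the form $\zeta+f$, with $f\in\I$. For large $l$, the functions $\zeta+f$ are strictly increasing on $[0,\zeta_0]$. As $\cos\log\zeta_0=1$, the smallest closed interval $J_i$ containing $\{\xi_i(\zeta_t):t\ge1\}$ satisfies $\max J_i<\xi_i(\zeta_0)$. Also, $\phi_i$ is of class $C^M$, with $\phi_i'>0$, near $[\min J_i,\xi_i(\zeta_0)]$.

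\emph{Step 4: a single penalty.} Choose $\omega=(\omega_1,\dots,\omega_7)$ so that the intervals $\omega_i+\phi_i([\min J_i,\xi_i(\zeta_0)])$ are disjoint, contained in $(0,\infty)$, and in decreasing order. Let $\hat\xi=Q^{-1}(\omega_0\mathbf1-\omega)$, with $\omega_0$ above all these intervals. Since
\[
Q^{-1}\mathbf1=(\tfrac16,\tfrac16,\tfrac16,\tfrac16,\tfrac15,\tfrac15,\tfrac15)^T,
\]
we have $\hat\xi_i>\max J_i$ for all $i$ if $\omega_0$ is large. Then choose $c\in\R^7$ so that the intervals $[c_i-\hat\xi_i,\,c_i-\min J_i]$ are disjoint, contained in $(0,\infty)$, and in increasing order. Prescribe
\[
g'(0)=\omega_0,\qquad g'(c_i-\hat\xi_i)=\omega_i+\phi_i(\xi_i(\zeta_0)),\qquad g'(c_i-u)=\omega_i+\phi_i(u)\quad(u\in J_i).
\]
These data are positive and strictly decreasing in the argument of $g'$.

Give $g'$ slope $-1$ near the isolated prescribed points, and set $g'(u)=1/u$ for large $u$. On each remaining gap, take for $-g''$ a positive $C^M$ function with the given germs at the two ends and the required positive integral. Such a function is obtained by cutting off the two germs very close to the ends and adding a multiple of a bump function. With $g(0)=0$, this defines an increasing, unbounded $g\in C^M$ with $g''<0$.

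Finally, let $A=Q^{1/2}$, $y=A^{-1}(Qc+\omega)$ and $\lambda=1$. By \eqref{eq:kkt}, a positive vector $x$ is the unique Lasso solution for the weights $w$ exactly when $Q(c-x)=w-\omega$. From $x(0)=0$ we get $x(1)=c-\hat\xi$, hence $w_i(1)=\omega_i+\phi_i(\xi_i(\zeta_0))$. By \eqref{eq:dyn} and induction,
\[
x(t+1)=c-\xi(\zeta_t)\qquad\text{for all } t\ge1.
\]
The conclusion follows from \eqref{eq:arc}. \qed

\section{Conclusions}
We have shown that, for almost every sensing matrix, Lasso IRL1 converges to a single partial optimum for all data and all initializations, with no KL inequality. For arbitrary matrices the same statement is false, even for $C^\infty$ penalties. It holds throughout a Denjoy--Carleman class exactly when the class is quasianalytic. We do not know whether the smoothness hypothesis of Theorem \ref{theo:main} can be dropped; without it, we prove only Proposition \ref{prop}.

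\end{document}
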